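# Common Knowledge of Quorums in Abstract Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Abstract-group epistemic logic (AGEL) expresses common knowledge among all agents with a given property, however many they are. We ask what happens when 'all' is weakened to 'a majority', 'at least $k$', or 'all but $k$'. A *quorum rule* with rational slope $\alpha\in[0,1]$ and rational offset $\beta$ accepts the subsets $X$ of a group $G$ with $|X|\ge\alpha|G|+\beta$. It yields an operator saying that some such subset has common knowledge of a formula. We add a finite set of non-trivial rules, together with 'everyone knows', to AGEL with rigid, propositionally described groups, and classify satisfiability over finite populations of unspecified size. The problem is decidable exactly when all rules have the same slope and this slope is below $1$. In that case, triply exponentially many agents suffice for a model. In all other cases the problem is $\Sigma^0_1$-complete, so the valid formulae have no recursive axiomatization. In particular, this logic is decidable for majorities, but undecidable for majorities together with 'somebody knows', and undecidable for common knowledge up to a single exception.

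## Introduction

Common knowledge is a property of a group: each member knows a fact, each knows that each knows it, and so on. In the textbook setting, the group is a list of names from a fixed set (Fagin et al. 1995). *Abstract-group epistemic logic* (AGEL; Humml and Schröder 2023) replaces the list with a description. Its formula $C_\psi\phi$ says that $\phi$ is common knowledge among the agents with property $\psi$. The motivating example is the claim that doctors agree on the harm of smoking. Humml and Schröder read this as common knowledge among *all* doctors, and note that their reading is open to debate.

One uninformed doctor would hardly refute the claim. A speaker may rather mean that the harm is common knowledge among all doctors but a few, or among a majority of them. Similar notions arise in distributed computing, where decisions rest on *quorums*, such as more than two thirds of the processes, and where arguments should hold for any number of participants. We would like to know which of these readings admit automated reasoning.

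We answer this question for all rational linear thresholds. The formula $C^\rho_\psi\phi$, for a rule $\rho=(\alpha,\beta)$, says that $\phi$ is common knowledge in some set consisting of at least $\alpha N+\beta$ of the $N$ agents satisfying $\psi$. The base language is AGEL with propositional group descriptions and the usual 'everyone knows' operator. Populations are finite, with no bound on their size. Leaving aside a few rules that the base language already expresses, we show that a finite set of rules gives a decidable logic if and only if the rules share one slope $\alpha<1$. For example:

| Quorum rules added to the base language | Satisfiability |
|---|---|
| at least $k$, for finitely many $k$ | decidable |
| more than half; at least half | decidable |
| more than two thirds | decidable |
| more than one third; more than two thirds | undecidable |
| more than half; at least one | undecidable |
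| all but one | undecidable |

The proof has three parts.

- With a bounded number of exceptions, the agents that lie on every path to a given set of worlds form a counter, which changes by at most one in each step.
- With two slopes, one rule constrains how the quorums of the other are distributed. Quorums can then store numbers and compare them.
- With one slope, each quorum can be spread almost evenly over the large classes of agents. This leaves enough freedom to keep different quorums from interfering with each other, and yields a bound on the population.

### Related Work

The closest work is that of Ågotnes, van der Hoek, and Wooldridge (2008), who introduce operators saying that some coalition satisfying a predicate, for instance a cardinality condition, has common knowledge. Our operators are of this kind. Their set of agents is fixed, so the quantifier abbreviates a finite disjunction.

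Halpern and Shore (2004) give axiomatizations and exponential-time procedures for 'everyone knows' and common knowledge of possibly infinite groups, relative to oracles for the sizes of certain set differences. Neither their logic nor AGEL quantifies over subgroups. The rule 'at least one' gives the operator 'somebody knows' (Grove and Halpern 1993; Ågotnes and Wáng 2021), which Bílková, Christoff, and Roy (2021) axiomatize together with common knowledge of named groups. For the other rules, we know of no earlier decidability or undecidability result over populations of unspecified size. Logics of majority (Pacuit and Salame 2004; Moss and Pedersen 2026) and two-variable term-modal logic (Padmanabha and Ramanujam 2019) do not treat common knowledge.

Two ideas in our reductions have precedents. Counters stored as sets of individuals that change one element at a time appear in first-order temporal logic with counting (Hampson and Kurucz 2015). There, variables can refer to the individuals, while our language has no variables. Simulating machines by strict inequalities alone is familiar from robust undecidability results for hybrid systems (Henzinger and Raskin 2000).

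## Abstract-Group Epistemic Logic with Quorums

**Syntax.** A *rule* is a pair $\rho=(\alpha,\beta)$ of rationals with $0\le\alpha\le1$; we call $\alpha$ its *slope*. A *$\rho$-quorum* of a finite set $G$ is a subset $X\subseteq G$ with $|X|\ge\alpha|G|+\beta$. *Agent formulae* $\psi$ are Boolean combinations of agent atoms. For a finite set $R$ of rules, the formulae of $\mathrm{AGEL}(R)$ are given by

$$\phi,\chi::=\bot\mid p\mid\neg\phi\mid\phi\wedge\chi\mid E_\psi\phi\mid C_\psi\phi\mid C^\rho_\psi\phi\qquad(p\text{ a world atom},\ \rho\in R).$$

**Semantics.** A *population* is a finite set $Ag$ of agents with a valuation of the agent atoms. It assigns a group $[\![\psi]\!]\subseteq Ag$ to each agent formula. A *model* consists of a population, a set of worlds with a valuation of the world atoms, and an equivalence relation $\sim_a$ on worlds for each agent $a$. Groups are thus rigid, as in AGEL.

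For $X\subseteq Ag$, an *$X$-path* is a possibly empty sequence of $\sim_a$-steps with $a\in X$. We write $x\sim_Xy$ if such a path leads from $x$ to $y$. We say that $X$ *commonly knows* $\phi$ at $x$ if $\phi$ holds at all $y\sim_Xx$; every subset of $X$ then does so too. The modal clauses are:

- $x\models E_\psi\phi$ iff $y\models\phi$ whenever $x\sim_ay$ and $a\in[\![\psi]\!]$;
- $x\models C_\psi\phi$ iff $[\![\psi]\!]$ commonly knows $\phi$ at $x$;
- $x\models C^\rho_\psi\phi$ iff some $\rho$-quorum of $[\![\psi]\!]$ commonly knows $\phi$ at $x$.

A formula is *satisfiable* if it holds at some world of some model.

**Example 1.** 'At least $k$' is the rule $(0,k)$, 'more than the fraction $p/q$' is $(p/q,1/q)$, and 'all but $k$' is $(1,-k)$. Put $\mathsf{maj}=(\frac12,\frac12)$ and $\mathsf{some}=(0,1)$. Since two majorities intersect, the formula

$$C^{\mathsf{maj}}_\psi p\wedge C^{\mathsf{maj}}_\psi p'\to C^{\mathsf{some}}_\psi(p\wedge p')$$

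is valid. Note that this statement of quorum intersection uses two slopes.

A rule is *trivial* if $\alpha=0$ and $\beta\le0$, or if $\alpha=1$ and $\beta>-1$. Then $C^\rho_\psi\phi$ is equivalent to $\phi$, to $C_\psi\phi$, or to $\bot$. The non-trivial rules of slope $1$ all mean 'all but $k$' for some $k\ge1$.

**Lemma 2.** *Satisfiability over a given population is decidable. Hence satisfiability in $\mathrm{AGEL}(R)$ is in $\Sigma^0_1$.*

Our main result follows from Lemma 2 and Theorems 6, 9 and 18 below. Full proofs are in the appendix.

**Theorem 3 (Dichotomy).** *Let $R$ be a finite set of non-trivial rules. If all rules in $R$ have the same slope $\alpha<1$, then satisfiability in $\mathrm{AGEL}(R)$ is decidable. Otherwise it is $\Sigma^0_1$-complete, and the valid formulae are not recursively enumerable.*

## Undecidability

A *counter machine* has counters $1,\dots,m$ and finitely many locations. Each transition between locations increments, decrements, or zero-tests one counter. A decrement is enabled only if the counter is positive, and a zero test only if it is $0$. A location has either no outgoing transition (it is *halting*), or one increment, or one decrement and one zero test on the same counter. So there is a unique run that starts with all counters $0$ at the initial location, which we assume not to be halting. Whether this run is finite is $\Sigma^0_1$-complete (Minsky 1967). A transition is *initial* if it leaves the initial location, and $t'$ *follows* $t$ if it leaves the target of $t$.

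In this section we identify agent formulae with the groups they describe. Disjoint groups are given by mutually exclusive agent formulae.

### Bounded Exceptions: Counters as Sets of Separating Agents

Let $\rho$ be 'all but $k$', where $k\ge1$. An agent $a$ *separates $x$ from $\chi$ in $X$* if no $(X\setminus\{a\})$-path leads from $x$ to a world satisfying $\chi$. For $k=1$, the quorum operator asserts the existence of a separating agent. We first arrange this for every $k$ by using up the other exceptions.

Take disjoint groups $D_1,\dots,D_m,K,J_1,\dots,J_k$ and a world atom $f$. Put $J=J_1\vee\dots\vee J_{k-1}$ and $G=K\vee D_1\vee\dots\vee D_m$, and write $\langle\psi\rangle\chi$ for $\neg E_\psi\neg\chi$. Define

$$\mathsf{Base}=C^\rho_\top\neg f\wedge C_\top\bigwedge_{l\le k}\langle J_l\rangle f,\qquad \mathsf{Sep}_\psi\,\chi=C^\rho_{\psi\vee J}\neg(\chi\vee f).$$

**Lemma 4.** *Let $x_0\models\mathsf{Base}$. There are a set $Z$ consisting of one agent from each $J_l$, and a set $U\ni x_0$ of worlds closed under steps of agents outside $Z$, with the following property. If $x\in U$ and $\psi$ is disjoint from all $J_l$, then $x\models\mathsf{Sep}_\psi\chi$ iff some agent separates $x$ from $\chi$ in $\psi^\circ:=[\![\psi\vee J]\!]\setminus Z$.*

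Take a world atom $z_i$ for each counter. Let $H_i(x)$ be the set of agents in $D_i$ that separate $x$ from $z_i$ in $G^\circ$. Its size will be the value of counter $i$. If $x\models z_i$, then $H_i(x)$ is empty. A step of $a$ can be prefixed to any path that avoids some other agent, so

$$x\sim_ay\text{ and }a\in G^\circ\quad\text{imply}\quad H_i(x)\setminus\{a\}=H_i(y)\setminus\{a\}.\tag{1}$$

The language cannot name the agent who takes a step. Nevertheless, the following formulae test whether she belongs to $H_i$:

$$\begin{aligned}\mathsf{Out}_i\,\chi&=\mathsf{Sep}_{D_i}\chi\wedge\neg\mathsf{Sep}_{D_i}(\chi\vee z_i),\\ \mathsf{In}_i\,\chi&=\mathsf{Sep}_{D_i}(\chi\vee z_i)\wedge\neg\mathsf{Sep}_{D_i}\big(\chi\vee(\langle D_i\rangle z_i\wedge\mathsf{Sep}_G\,z_i)\big).\end{aligned}$$

**Lemma 5.** *Let $x\in U$, $a\in D_i$, $x\sim_ay$ and $y\models\chi$. If $x\models\mathsf{Out}_i\chi$, then $a\notin H_i(x)$. If $x\models\mathsf{In}_i\chi$, then $a\in H_i(x)$.*

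For each transition $t$, take atoms $s_t$ and $s'_t$, read 'before $t$' and 'after $t$', and the following clauses:

- if $t$ increments counter $i$: $s_t\to\langle D_i\rangle s'_t\wedge\mathsf{Out}_i\,s'_t$ and $s'_t\to\mathsf{In}_i\,s_t$;
- if $t$ decrements counter $i$: the same with $\mathsf{In}$ and $\mathsf{Out}$ exchanged;
- if $t$ zero-tests counter $i$: $s_t\to z_i\wedge s'_t$;
- in all cases: $s'_t\to\langle K\rangle\bigvee_{t'\text{ follows }t}s_{t'}$.

Let $\Phi_1$ be the conjunction of $\mathsf{Base}$, all $z_i$, $\bigvee_{t\text{ initial}}s_t$, and all these clauses prefixed by $C_\top$.

**Theorem 6 (Bounded exceptions).** *If $R$ contains a non-trivial rule of slope $1$, then satisfiability in $\mathrm{AGEL}(R)$ is $\Sigma^0_1$-hard.*

*Proof sketch.* By (1) and Lemma 5, a model of $\Phi_1$ contains an infinite run whose counters are bounded by the number of agents. Conversely, an infinite bounded run gives a model made of hypercubes, in which each agent in $D_i$ is ignorant of one bit, as in the muddy children puzzle.

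### Two Slopes: Counters as Sizes of Quorums

Now let $\rho=(\alpha,\beta)$ and $\pi=(\gamma,\delta)$ be non-trivial rules with $\alpha<\gamma<1$. This reduction does not use $E$. We begin by constraining the sizes of groups. A world $x$ *has leaves* if for every agent $a$ there is a world $x_a\ne x$ with $x\sim_ax_a$ whose $\sim_b$-class is a singleton for all $b\neq a$.

**Lemma 7.** *Let $G_1,\dots,G_r$ be groups disjoint from a group $P$, and let $\lambda_1,\dots,\lambda_r>0$ and $c$ be rationals. One can compute an $E$-free formula over fresh atoms, and a constant $c'$, such that:*

*(a) in every model of the formula, $|P|\ge\sum_l\lambda_l|G_l|+c$;*

*(b) if $x$ has leaves and $|P|\ge\sum_l\lambda_l|G_l|+c'$, then the fresh atoms can be interpreted so that the formula holds at $x$.*

We use a finite set $V$ of numerical *variables*. It contains $o$ and $u$, which represent the numbers $0$ and $1$. For $e\in\{0,1\}$, *bank $e$* consists of variables $\ell^e_i,h^e_i$, which hold a lower and an upper estimate of each counter $i$. Finally, $V$ contains one *auxiliary* variable for each comparison used below.

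Take disjoint groups $A_1,A_2,O,K_0,K_1$ and $P_v$ for $v\in V$, and put $A=A_1\vee A_2$. Let $K_v$ be $K_0\vee K_1$ for $v\in\{o,u\}$, $K_e$ for $v$ in bank $e$, and $\bot$ for auxiliary $v$. With $G_v=A\vee K_v\vee P_v$ and a world atom $p_v$, put

$$\mathsf{Var}=\bigwedge_{v\in V}\big(C^\pi_{G_v}p_v\wedge\neg C^\rho_{P_v}p_v\big).$$

An *assignment* at $x$ picks for each $v$ a $\pi$-quorum $X_v$ of $G_v$ that commonly knows $p_v$ at $x$. The *value* of $v$ is then $[v]=|A_1\setminus X_v|$. Define the numbers

$$\begin{gathered}\theta_j=(1-\gamma)|A_j|-\gamma|O|-\delta\quad(j=1,2),\qquad\theta=(\theta_1+\theta_2)/3,\\ \tau_v=(1-\gamma)(|A|+|K_v|)-(\gamma-\alpha)|P_v|+\beta-\delta.\end{gathered}$$

Let $\mathsf{Size}$ be a conjunction of formulae from Lemma 7 that enforces, for all $v$ and $e$,

$$(\gamma-\alpha)|P_v|\ge\tfrac23(1-\gamma)|A|+(1-\gamma)|K_v|+\tfrac23\gamma|O|+\beta-\tfrac13\delta,\tag{2}$$

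$$(1-\gamma)|K_e|\ge|V|\,(|A|+|\delta|)+|\delta|.\tag{3}$$

Inequality (2) is a rearrangement of $\tau_v\le\theta$.

For non-auxiliary variables $v\ne w$ and $v'\ne w'$, the *comparison* $v+w<v'+w'$, with its own auxiliary variable $z$, is the formula

$$\neg C^\pi_{A_1\vee O}(p_{v'}\wedge p_{w'}\wedge p_z)\wedge\neg C^\pi_{A_2\vee O}(p_v\wedge p_w\wedge p_z).$$

We write $v<v'$ for $v+w<v'+w$, where $w$ is any third non-auxiliary variable.

**Lemma 8.** *Assume (2), let $x\models\mathsf{Var}$, and fix an assignment at $x$. Then each $X_v$ misses fewer than $\theta$ members of $A\vee K_v$. If the comparison $v+w<v'+w'$ holds at $x$, then $[v]+[w]<[v']+[w']$.*

For a transition $t$ and $e\in\{0,1\}$, write $\ell_i,h_i$ for the variables of bank $e$ and $\ell'_i,h'_i$ for those of bank $1-e$. Let $\mathsf{Cond}_{t,e}$ be the conjunction of $o<u$ and the following comparisons for all $i$.

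| Action of $t$ on counter $i$ | Comparisons |
|---|---|
| none | $\ell'_i<\ell_i,\quad h_i<h'_i$ |
| zero test | $\ell'_i<\ell_i,\quad h_i<h'_i,\quad h_i<u$ |
| increment | $\ell'_i+o<\ell_i+u,\quad h_i+u<h'_i+o$ |
| decrement | $\ell'_i+u<\ell_i+o,\quad h_i+o<h'_i+u,\quad o<\ell_i$ |

Take atoms $s_{t,e}$. Let $\mathsf{Next}_{t,e}$ be $\top$ if the target of $t$ is halting, and otherwise

$$\neg C^\pi_{K_{1-e}}\neg\bigvee_{t'\text{ follows }t}s_{t',1-e}.$$

Let $\Phi_2$ be the conjunction of $\mathsf{Size}$, the comparisons $\ell^0_i<o$ and $o<h^0_i$ for all $i$, $\bigvee_{t\text{ initial}}s_{t,0}$, and

$$C_\top\bigwedge_{t,e}(s_{t,e}\to\mathsf{Var}\wedge\mathsf{Cond}_{t,e}\wedge\mathsf{Next}_{t,e}).$$

**Theorem 9 (Two slopes).** *If $R$ contains non-trivial rules with two different slopes below $1$, then satisfiability in $\mathrm{AGEL}(R)$ is $\Sigma^0_1$-hard, even for formulae without $E$.*

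*Proof sketch.* By (3), the quorums that store the current values intersect in a quorum of $K_{1-e}$, so $\mathsf{Next}$ carries them unchanged to the next world. The estimates enclose the true counter values and move apart at every step. In a finite population this must stop, so the machine halts. Conversely, a large population has room for any finite run.

## Decidability and Bounded Populations

Assume now that all rules in $R$ are non-trivial and have slope $\alpha<1$. Let $q$ be a common denominator of $\alpha$ and the offsets, and let $B\ge1$ be an integer bounding the absolute values of the offsets. Constants in $O(\cdot)$ depend only on $R$.

We fix a formula $\phi_0$ of length $n$, its set $\Sigma$ of subformulae, and a model $\mathcal M$ of $\phi_0$. A *class* is a maximal non-empty set of agents that agree on the agent atoms in $\phi_0$. There are at most $\kappa=2^n$ classes. We will keep a union $S$ of small classes and resize the others. A *slot* over $S$ is a pair $(\xi,T)$, where $\xi\in\Sigma$ has the form $C^\rho_\psi\chi$ and $T\subseteq S$; if $\alpha=0$, we require $|T|\le B$. We need two combinatorial facts.

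**Lemma 10.** *There is an integer bound $D(s)=(s+\kappa)^{O(\kappa)}$ with the following property. For every vector $d$ of at most $\kappa$ numbers in $\frac1q\mathbb Z$ there is a vector $d'$ with $d'_i-d_i\in\mathbb Z$ and $|d'_i|\le D(s)$ for all $i$, such that*

$$\sum_{i\in I}d_i\ge g\iff\sum_{i\in I}d'_i\ge g$$

*for all index sets $I$ and all $g\in\frac1q\mathbb Z$ with $|g|\le s+B$.*

**Lemma 11.** *There is a monotone bound $L(s)=(s+\kappa)^{O(\kappa)}$ such that the following holds whenever $|S|=s$ and $m\ge L(s)$. In a set of size $m$, one can choose for each slot a subset of size $\lceil\alpha m\rceil+D(s)+2$, leaving at least $n+2$ elements outside all subsets, so that:*

- *if $\alpha=0$, subsets for distinct slots are disjoint;*
- *if $\alpha>0$, they share fewer than $\alpha m-s-B$ elements, and moreover $\alpha m>s+\kappa D(s)+B+1$.*

**The new population.** Start with $S=\emptyset$. While some class outside $S$ has fewer than $L(|S|)$ members, add it to $S$. Put $s=|S|$ and $D=D(s)$ for the final $S$. There are at most $\kappa$ rounds, and each raises $|S|+\kappa$ to a power that is at most $O(\kappa)$. So $s$ is at most triply exponential in $n$.

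The remaining classes $c_i$ have sizes $m_i\ge L(s)$. Let $Ag'$ consist of $S$ and new classes $c'_i$, satisfying the same agent atoms of $\phi_0$ as $c_i$. We write $[\![\psi]\!]'$ for groups in $Ag'$, and put $I_\psi=\{i\mid c_i\subseteq[\![\psi]\!]\}$. We choose the sizes $m'_i=|c'_i|$ so that $m'_i\ge L(s)$, $m'_i\equiv m_i\pmod q$, and

$$T\cup\bigcup_{i\in I}c'_i\text{ is a }\rho\text{-quorum of }[\![\psi]\!]'\iff T\cup\bigcup_{i\in I}c_i\text{ is a }\rho\text{-quorum of }[\![\psi]\!]\tag{4}$$

for all $C^\rho_\psi\chi\in\Sigma$, $T\subseteq S\cap[\![\psi]\!]$ and $I\subseteq I_\psi$. The old sizes are one solution; we take a solution of least total size.

Apply Lemma 11 in each $c'_i$, and let the *region* $U_j$ be the union of the subsets chosen for slot $j$. Agents outside $S$ and outside all regions are *spare*.

For $X\subseteq Ag$, let $d_i=|X\cap c_i|-\alpha m_i$ be its deviation from density $\alpha$ in $c_i$. Fix $d'$ by Lemma 10, and put $k_i(X)=\alpha m'_i+d'_i$. A *copy* of $X$ is a set $X'\subseteq Ag'$ with $X'\cap S=X\cap S$ and $|X'\cap c'_i|=k_i(X)$ for all $i$. Part (b) of the next lemma is where the common slope matters.

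**Lemma 12.** *(a) Each $k_i(X)$ is an integer between $0$ and $\lceil\alpha m'_i\rceil+D$. If $\alpha=0$ and $k_i(X)>0$, then $X$ meets $c_i$.*

*(b) Let $X'$ be a copy of $X$, $C^\rho_\psi\chi\in\Sigma$, $T\subseteq S\cap[\![\psi]\!]$ and $I\subseteq I_\psi$. Suppose that $\alpha=0$ or $I=I_\psi$. Then $T\cup\bigcup_{i\in I}(X\cap c_i)$ is a $\rho$-quorum of $[\![\psi]\!]$ iff $T\cup\bigcup_{i\in I}(X'\cap c'_i)$ is a $\rho$-quorum of $[\![\psi]\!]'$.*

**The new model.** A *witness* for $C^\rho_\psi\chi$ at a world $x$ of $\mathcal M$ is a $\rho$-quorum $X$ of $[\![\psi]\!]$ that commonly knows $\chi$ at $x$. If $\alpha=0$ we also require $|X|\le B$, which can be achieved by passing to a subset. A witness $X$ at $x$ is a witness at every $y\sim_Xx$.

**Definition 13.** A slot $j=(\xi,T)$ is *active* at $x$ if $\xi$ has a witness $X$ at $x$ with $X\cap S=T$. A *thread* for $j$ at $x$ is a pair $(X,X')$ of such a witness and a copy $X'\subseteq S\cup U_j$ of it. The thread *contains* the members of $X'$.

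A *state over $x$* consists of $x$, a thread for each slot active at $x$, and a *role map* $r\colon Ag'\to Ag$. The role map is the identity on $S$, sends $c'_i$ into $c_i$, and satisfies:

- **(S1)** If $E_\psi\chi\in\Sigma$ fails at $x$, then there are $b\in[\![\psi]\!]'$, spare or in $S$, and $y\sim_{r(b)}x$ with $y\not\models\chi$.
- **(S2)** If $\alpha=0$, then $r[X']\subseteq X$ for each thread $(X,X')$.

The model $\mathcal M'$ has population $Ag'$, and its worlds are the states. A state over $x$ satisfies the same world atoms as $x$. For states $\sigma$ over $x$ and $\sigma'$ over $y$, we put $\sigma\sim_b\sigma'$ if:

- $b$ has the same role $a$ in both states, and $x\sim_ay$;
- both states have the same threads containing $b$, in the same slots, and $x\sim_Xy$ for each such thread $(X,X')$.

This is an equivalence relation. A step of $b$ preserves only her own role and her own threads, so the rest can be rearranged.

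**Lemma 14 (Existence Lemma).** *There is a state over every world. Let $\sigma$ be a state over $x$ with role map $r$, and let $b\in Ag'$. Suppose that $x\sim_{r(b)}y$, and that $x\sim_Xy$ for each thread $(X,X')$ of $\sigma$ containing $b$.*

*(a) There is a state $\sigma'\sim_b\sigma$ over $y$.*

*(b) Let $e\in c'_i\setminus\{b\}$ and $a\in c_i$. If $\alpha=0$, assume $a\in X$ for each thread $(X,X')$ of $\sigma$ containing both $b$ and $e$. Then $\sigma'$ can be chosen so that $e$ has role $a$ and every thread containing $e$ contains $b$.*

The main task is to refute quorum formulae, since this requires a path for *every* quorum $Y\subseteq Ag'$. Call a thread $(X,X')$ *binding* for $Y$ if $Y\subseteq X'$. The *shadow* of $Y$ at a state is the set of old agents

$$Y^*=\Big((Y\cap S)\cup\bigcup_{Y\cap c'_i\ne\emptyset}c_i\Big)\cap\bigcap_{(X,X')\text{ binding}}X,$$

where the empty intersection is $Ag$.

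**Lemma 15.** *Let $\sigma$ be a state over $x$, and let $Y\subseteq S$ or $|Y|\ge2$. If $x\sim_{Y^*}y$, then $\sigma\sim_Y\sigma'$ for some state $\sigma'$ over $y$.*

**Lemma 16.** *Let $C^\rho_\psi\chi\in\Sigma$. At every state, the shadow of a $\rho$-quorum of $[\![\psi]\!]'$ is a $\rho$-quorum of $[\![\psi]\!]$.*

**Lemma 17 (Truth Lemma).** *For $\phi\in\Sigma$ and a state $\sigma$ over $x$, we have $\mathcal M',\sigma\models\phi$ iff $\mathcal M,x\models\phi$.*

**Theorem 18 (Bounded populations).** *Let $R$ be a finite set of non-trivial rules of the same slope $\alpha<1$. Every satisfiable formula of $\mathrm{AGEL}(R)$ has a model whose number of agents is at most triply exponential in the length of the formula. Hence satisfiability is decidable.*

**Remark 19.** Theorem 3 also holds when groups are described in $\mathcal{ALC}$, the main agent logic of Humml and Schröder, over finite agent models. The lower bounds carry over unchanged. For the upper bound, define classes by agreement on all subconcepts in $\phi_0$. Link two agents of $Ag'$ by an $\mathcal{ALC}$ relation whenever some members of the corresponding old classes are so linked. The usual filtration argument shows that each new class satisfies the same subconcepts as the old one, which is all the proof needs.

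## Conclusions

We have classified the rational linear quorum rules that can be added to AGEL with 'everyone knows' without losing decidability over finite populations. Any single proportion below $1$ is safe, and so are fixed numbers of agents. A bounded positive number of exceptions, or a second slope, makes the logic undecidable and rules out a recursive axiomatization.

Some questions remain open. The decidable logics inherit ExpTime-hardness from AGEL, and our population bound leaves a wide gap above this. The reduction for bounded exceptions uses 'everyone knows'. Without that operator, we have not classified the sets of rules that contain 'all but $k$' and use at most one further slope. Non-linear thresholds and non-rigid groups are also not covered.

## Appendix: Details and Full Proofs

We use the following *small-solution bound*, a consequence of Theorem 17.1 in Schrijver (1986). Suppose that a finite system of linear inequalities in at most $\kappa$ unknowns ($\kappa\ge2$) has integer coefficients and constants of absolute value at most $N$. If it has an integer solution, then it has one with entries of absolute value at most $(\kappa N)^{O(\kappa)}$.

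### Proof of Lemma 2

Replace $E_\psi\phi$ by $\bigwedge_{a\in[\![\psi]\!]}C_{\{a\}}\phi$ and $C_\psi\phi$ by $C_{[\![\psi]\!]}\phi$. Replace $C^\rho_\psi\phi$ by the disjunction of $C_X\phi$ over all $\rho$-quorums $X$ of $[\![\psi]\!]$, reading $C_\emptyset\phi$ as $\phi$. The result is a formula of S5 epistemic logic with common knowledge of listed groups, whose satisfiability is decidable (Fagin et al. 1995; Halpern and Shore 2004). For the second claim, enumerate the populations. ∎

### Proof of Lemma 4

The first conjunct of $\mathsf{Base}$ gives a set $Z$ of at most $k$ agents such that the set $U$ of worlds reachable from $x_0$ by $(Ag\setminus Z)$-paths contains no $f$-world. Let $x\in U$. By the second conjunct, each $J_l$ has a member who links $x$ to an $f$-world, and this member must lie in $Z$. The $k$ groups are disjoint. So $Z=\{j_1,\dots,j_k\}$ with $j_l\in J_l$, and $j_l$ links every $x\in U$ to an $f$-world.

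A quorum witnessing $\mathsf{Sep}_\psi\chi$ at $x\in U$ therefore omits $j_1,\dots,j_{k-1}$ and at most one further member of $\psi\vee J$. That member, or $j_k$ if there is none, separates $x$ from $\chi$ in $\psi^\circ$.

Conversely, let $a$ separate $x$ from $\chi$ in $\psi^\circ$. Then $\psi^\circ\setminus\{a\}$ is a quorum of $\psi\vee J$. Its paths from $x$ avoid $\chi$, and they avoid $f$ because they stay in $U$. ∎

### Proof of Lemma 5

We use Lemma 4 throughout. Since $x\sim_ay$ and $y\models\chi$, no agent other than $a$ can separate $x$ from $\chi$ in $D_i^\circ$.

If $x\models\mathsf{Out}_i\chi$, then $a$ separates $x$ from $\chi$ but not from $\chi\vee z_i$. So a $(D_i^\circ\setminus\{a\})$-path leads from $x$ to a $z_i$-world. As $D_i^\circ\subseteq G^\circ$, we get $a\notin H_i(x)$.

If $x\models\mathsf{In}_i\chi$, then $a$ separates $x$ from $\chi\vee z_i$ in $D_i^\circ$. By the second conjunct, a $(D_i^\circ\setminus\{a\})$-path leads from $x$ to a world $w\in U$ satisfying $\langle D_i\rangle z_i\wedge\mathsf{Sep}_Gz_i$. Some agent in $D_i$ links $w$ to a $z_i$-world. This agent is $a$, since $a$ separates $x$ from $z_i$ in $D_i^\circ$. Hence the agent that separates $w$ from $z_i$ in $G^\circ$ is also $a$. So $a\in H_i(w)$, and applying (1) along the path gives $a\in H_i(x)$. ∎

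### Proof of Theorem 6

It is $\Sigma^0_1$-hard to decide whether the run of a machine is infinite and has bounded counters. To see this, take any machine, increment a fresh counter before every instruction, and replace halting by a loop that increments and then decrements a counter. We show that $\Phi_1$ is satisfiable iff the run is infinite and bounded.

*'Only if':* Let $x_0\models\Phi_1$. Say that $x\in U$ *represents* a configuration if $x\models s_t$ for a transition $t$ leaving its location, and the counter values are the numbers $|H_i(x)|$. Then $x_0$ represents the initial configuration. Let $x$ represent a configuration by way of $t$.

- If $t$ increments counter $i$, there are $a\in D_i$ and $y\sim_ax$ with $y\models s'_t$. Lemma 5, applied at $x$ and at $y$, gives $a\notin H_i(x)$ and $a\in H_i(y)$. By (1), $H_i$ grows by exactly $a$, and the other sets are unchanged.
- If $t$ decrements counter $i$, the same argument shows that $H_i$ loses exactly one element. In particular, $t$ is enabled.
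- If $t$ zero-tests counter $i$, then $x\models z_i$, so $H_i(x)=\emptyset$ and $t$ is enabled. Put $y=x$.

In each case $y\models s'_t$. So a $K$-step leads from $y$ to a world satisfying $s_{t'}$ for some $t'$ following $t$. By (1), this step changes no $H_i$, so the new world represents the next configuration. Thus the run is infinite, with counters bounded by $|Ag|$.

*'If':* Let the run use transitions $t_0,t_1,\dots$, with counters bounded by $N$. Give each $D_i$ exactly $N$ ordered members, and make $K$ and the $J_l$ singletons. The worlds are one $f$-world and all pairs $(j,H)$ with $j\in\mathbb N$ and $H\subseteq\bigcup_iD_i$.

An agent $a\in D_i$ links $(j,H)$ with $(j,H\triangle\{a\})$. The agent in $K$ links all pairs with the same $H$. The agents in the $J_l$ have the universal relation. Let $z_i$ hold at $(j,H)$ iff $H\cap D_i=\emptyset$. Let $H^j$ contain, from each $D_i$, the initial segment whose length is the value of counter $i$ before step $j$. Make $s_{t_j}$ true at $(j,H^j)$ and $s'_{t_j}$ true at $(j,H^{j+1})$, and make these atoms true nowhere else.

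The world $(0,\emptyset)$ satisfies $\mathsf{Base}$ and the initial conditions. Lemma 4 applies to all pairs, with $\psi^\circ=[\![\psi]\!]$. Only the $\mathsf{In}$ and $\mathsf{Out}$ formulae need checking.

If $t_j$ changes counter $i$, its two marked worlds are $x=(j,H)$ and $y=(j,H\cup\{a\})$ for some $a\in D_i\setminus H$. Call their marking atoms $\chi_x$ and $\chi_y$. All $D_i$-paths preserve $j$, and $G$-paths avoiding $a$ preserve whether $a$ belongs to the second component. So, in $D_i$, the agent $a$ separates $x$ from $\chi_y$ and separates $y$ from $\chi_x\vee z_i$. No other agent can separate $x$ from $\chi_y$ or $y$ from $\chi_x$.

Now delete the elements of $H\cap D_i$ one at a time, which does not use $a$. From $x$, this leads to a $z_i$-world. From $y$, it leads to a world whose second component meets $D_i$ in $\{a\}$, and this world satisfies $\langle D_i\rangle z_i\wedge\mathsf{Sep}_Gz_i$. Hence $x\models\mathsf{Out}_i\chi_y$ and $y\models\mathsf{In}_i\chi_x$. ∎

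### Proof of Lemma 7

Fresh agent atoms split a group into any fixed number of parts, and in (b) we may choose the splitting. We use two formulae, for disjoint groups $P',G'$ and a fresh atom $p$:

$$p\wedge\neg C_{P'}p\qquad\text{and}\qquad C_{G'}p\wedge\neg C^\pi_{G'\vee P'}p.$$

The first forces $P'\neq\emptyset$. The second forces $G'$ not to be a $\pi$-quorum of $G'\vee P'$, that is,

$$(1-\gamma)|G'|<\gamma|P'|+\delta.\tag{5}$$

Conversely, make $p$ false exactly at the leaves $x_a$ with $a\in P'$. A set then commonly knows $p$ at $x$ iff it is disjoint from $P'$. So each formula can be satisfied whenever its size condition holds.

Consider first a single group $G$ with coefficient $\lambda$. Since $0<\gamma<1$, there are positive integers $g,h$ with $\lambda=h(1-\gamma)/(g\gamma)$. Split $G$ into $g$ parts and $P$ into $h$ parts, and impose (5) on every pair of a part of $G$ and a part of $P$. The largest part of $G$ and the smallest part of $P$ give $|P|>\lambda|G|-h\delta/\gamma$. Conversely, splitting into nearly equal parts satisfies all instances of (5) once $|P|$ exceeds $\lambda|G|$ by a suitable constant.

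In general, split $P$ into one such part for each $G_l$ and a constant number of further parts that are forced to be non-empty. Choose enough of these to make up for $c$ and the additive losses. ∎

### Proof of Lemma 8

The set $X_v\cap P_v$ commonly knows $p_v$, so it has fewer than $\alpha|P_v|+\beta$ members. Since $|X_v|\ge\gamma|G_v|+\delta$, the set $X_v$ misses fewer than $\tau_v\le\theta$ members of $A\vee K_v$.

The set $A_1\cap X_{v'}\cap X_{w'}\cap X_z$ commonly knows $p_{v'}\wedge p_{w'}\wedge p_z$. By the comparison it has fewer than $\gamma(|A_1|+|O|)+\delta$ members, so $[v']+[w']+[z]>\theta_1$. In the same way, the numbers of members of $A_2$ missed by $X_v$, $X_w$ and $X_z$ sum to more than $\theta_2$. By the first claim,

$$[v]+[w]+[z]<3\theta-\theta_2=\theta_1<[v']+[w']+[z].\qquad∎$$

### Proof of Theorem 9

We show that $\Phi_2$ is satisfiable iff the machine halts.

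*'Only if':* Let $x_0\models\Phi_2$, and suppose that the run is infinite. Let $n_i(j)$ be the value of counter $i$ after $j$ steps. We construct worlds $x_j$ reachable from $x_0$, with assignments, such that the following holds for $e=j\bmod2$. We have $x_j\models s_{t,e}$ for a transition $t$ leaving the $j$-th location. The values $[o]$ and $[u]$ are the same as at $x_0$. With $\Delta=[u]-[o]$,

$$[\ell^e_i]<[o]+n_i(j)\Delta<[h^e_i]\qquad\text{for all }i.\tag{6}$$

By Lemma 8, any assignment at $x_0$ will do, and $\Delta>0$.

Given $x_j$, apply Lemma 8 to $\mathsf{Cond}_{t,e}$. By (6), the comparison $h_i<u$ implies $n_i(j)=0$, and $o<\ell_i$ implies $n_i(j)>0$. So $t$ is enabled. The other comparisons show that bank $1-e$ satisfies (6) for step $j+1$, and that

$$[h^{1-e}_1]-[\ell^{1-e}_1]>[h^e_1]-[\ell^e_1].$$

Let $Y$ be the intersection of $K_{1-e}$ with $X_o$, $X_u$ and all $X_v$ of bank $1-e$. By Lemma 8, $Y$ misses at most $|V|\theta\le|V|(|A|+|\delta|)$ members of $K_{1-e}$. By (3), it is a $\pi$-quorum of $K_{1-e}$. So $\mathsf{Next}_{t,e}$ gives a $Y$-path to a world $x_{j+1}\models s_{t',1-e}$ with $t'$ following $t$. Each of the sets $X_v$ just intersected includes $Y$, and so still commonly knows $p_v$ at $x_{j+1}$. Keep these sets, and choose the others using $\mathsf{Var}$. This completes the construction.

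The gap between the two estimates of counter $1$ is an integer that increases at every step. It is at most $|A_1|$, a contradiction.

*'If':* Let the run use transitions $t_0,\dots,t_{N-1}$, with counter values $n_i(j)$ as before. Take worlds $x_0,\dots,x_{N-1}$ and a leaf $x_{j,a}$ for every $j$ and every agent $a$. Let $\sim_a$ be the least equivalence relation that links each $x_j$ with $x_{j,a}$ and, if $a\in K_e$, links $x_j$ with $x_{j+1}$ whenever $j+1\equiv e\pmod2$. Make $s_{t,e}$ true exactly at those $x_j$ with $t=t_j$ and $e=j\bmod2$.

We first give each variable $v$ a number $\nu_j(v)$ at $x_j$. Put $\nu_j(o)=0$ and $\nu_j(u)=N+2$. For $j'\in\{j,j+1\}$ and $e=j'\bmod2$, put

$$\nu_j(\ell^e_i)=(N+2)\,n_i(j')-(j'+1),\qquad\nu_j(h^e_i)=(N+2)\,n_i(j')+(j'+1).$$

These integers satisfy all inequalities that $\Phi_2$ asserts as comparisons at $x_j$. For the auxiliary variable $z$ of $v+w<v'+w'$, let $\nu_j(z)$ be minus half the sum of the four numbers. If the comparison is asserted at $x_j$, then

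$$\nu_j(v')+\nu_j(w')+\nu_j(z)\ge\tfrac12,\qquad\nu_j(v)+\nu_j(w)+\nu_j(z)\le-\tfrac12.\tag{7}$$

Note that $\nu_j(v)=\nu_{j+1}(v)$ whenever an agent in $K_v$ links $x_j$ with $x_{j+1}$.

Next we choose the population. Let $|A_1|=|A_2|=H$ be large, and put $\varepsilon=(1-\gamma)/(2|V|)$. Each member of $O$ lowers $\theta_1=\theta_2$ by $\gamma<1$, so we can choose $|O|$ with $\varepsilon H-1\le\theta_1\le\varepsilon H$. Then choose the $K_e$, and after them the $P_v$, as small as Lemma 7(b) permits, and interpret the fresh atoms so that $x_0\models\mathsf{Size}$. These groups grow unboundedly with $H$. There is a constant $c_0\ge0$, independent of $H$, with $\tau_v\ge\theta-c_0$ for all $v$. Put $M=6c_0+12$.

Reserve for each variable its own ordered block of $\lfloor H/|V|\rfloor$ agents in each of $A_1$ and $A_2$. Let $Z_{j,v}$ consist of:

- the first $\lfloor\theta_1/3+M\nu_j(v)\rfloor$ agents of the block of $v$ in $A_1$;
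- the first $\lfloor\theta_1/3-M\nu_j(v)-c_0-1\rfloor$ agents of its block in $A_2$;
- all of $P_v$ except a fixed subset of size $\lceil\alpha|P_v|+\beta\rceil-1$;
- all of $O$.

For large $H$ these sizes are feasible. For the third item, this uses that $\alpha<1$ and that $\rho$ is non-trivial. Make $p_v$ false exactly at the leaves $x_{j,a}$ with $a\in Z_{j,v}$.

The set $G_v\setminus Z_{j,v}$ commonly knows $p_v$ at $x_j$, since every $x_{j'}$ that it reaches has $Z_{j',v}=Z_{j,v}$. It misses at most $\theta-c_0-1\le\tau_v-1$ members of $A\vee K_v$. So its size is at least

$$|A|+|K_v|-(\tau_v-1)+\alpha|P_v|+\beta-1=\gamma|G_v|+\delta.$$

On the other hand, every set that commonly knows $p_v$ at $x_j$ is disjoint from $Z_{j,v}$, so it is not a $\rho$-quorum of $P_v$. Hence $x_j\models\mathsf{Var}$.

Consider a comparison asserted at $x_j$. By (7) and the choice of $M$, the set $Z_{j,v'}\cup Z_{j,w'}\cup Z_{j,z}$ has more than $\theta_1$ members in $A_1$, and $Z_{j,v}\cup Z_{j,w}\cup Z_{j,z}$ has more than $\theta_2$ members in $A_2$. Both include $O$. What they leave of $A_1\vee O$ and $A_2\vee O$, respectively, is too small for a $\pi$-quorum, so the comparison holds.

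Finally, for large $H$ every $\pi$-quorum of $K_e$ is non-empty. So the required $\mathsf{Next}$ formulae hold, and $x_0\models\Phi_2$. ∎

### Proof of Lemma 10

Write $d'_i=(d_i-\lfloor d_i\rfloor)+z_i$ with integer unknowns $z_i$. For each $I$ and $g$, require either $\sum_Id'_i\ge g$ or $\sum_Id'_i\le g-1/q$, whichever is true of $d$. After multiplication by $q$, this is an integer system with entries of absolute value $O(s+\kappa)$. It is solved by $z_i=\lfloor d_i\rfloor$. Apply the small-solution bound. ∎

### Proof of Lemma 11

Write $D=D(s)$ and $u=\lceil\alpha m\rceil+D+2$. If $\alpha=0$, there are at most $n(s+1)^B$ slots. Disjoint subsets exist once $m\ge n(s+1)^B(D+2)+n+2$.

If $\alpha>0$, name the slots by distinct bit strings of length $l=s+n$, and put $g=s+B+D+3$. Choose a core of size $u-lg$ and $l$ pairs of blocks of size $g$, all disjoint. The subset of a slot consists of the core and one block from each pair, selected by its bits. Subsets for distinct slots share at most $u-g<\alpha m-s-B$ elements.

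This construction needs $u\ge lg$ and $u+lg+n+2\le m$. Since $0<\alpha<1$, these inequalities and $\alpha m>s+\kappa D+B+1$ hold for all $m$ above a bound of the stated order. ∎

### Proof of Lemma 12

(a) The number $k_i(X)-|X\cap c_i|=\alpha(m'_i-m_i)+(d'_i-d_i)$ is an integer. The upper bound follows from $|d'_i|\le D$. If $\alpha>0$, the lower bound follows from $\alpha m'_i>D$. If $\alpha=0$, the remaining claims follow from Lemma 10 with $I=\{i\}$ and $g\in\{0,1\}$.

(b) Put $g=\beta+\alpha|S\cap[\![\psi]\!]|-|T|$. Then $g\in\frac1q\mathbb Z$ and $|g|\le s+B$. Since $\alpha=0$ or $I=I_\psi$, the terms $\alpha m_i$ and $\alpha m'_i$ cancel from the two quorum conditions. These conditions become $\sum_Id_i\ge g$ and $\sum_Id'_i\ge g$, which are equivalent by Lemma 10. ∎

### Proof of Lemma 14

We construct $\sigma'$ as in (b). For (a), omit all mention of $e$. For the existence of states, omit $b$ as well and keep no threads.

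Keep the threads $(X,X')$ of $\sigma$ that contain $b$. They are threads at $y$ because $x\sim_Xy$. For every other slot $(\xi,T)$ active at $y$, choose a new thread that contains neither $e$ nor, if $b\notin S$, the agent $b$. This is possible because, by Lemma 12(a), each region has at least two more members in each $c'_i$ than a copy needs.

New threads also avoid $b$ when $b\in S$. Indeed, suppose $b\in T$. Then a witness for the slot at $y$ contains $b$, and so is a witness at $x\sim_by$. The slot is therefore active at $x$, and its thread contains $b$ and has been kept.

Keep the role of $b$, and give $e$ the role $a$. If $\alpha=0$, every agent outside $S$ lies in at most one thread. Give each remaining member of a set $X'\cap c'_i$ a role in $X\cap c_i$, which is non-empty by Lemma 12(a). Then (S2) holds; for $b$ and $e$ it follows from (S2) for $\sigma$ and the assumption on $a$.

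For each $E_\psi\chi\in\Sigma$ that fails at $y$, pick an agent in $[\![\psi]\!]$ who does not know $\chi$ at $y$. If she lies in $S$, she meets (S1) herself. If she lies in $c_i$, make her the role of a spare agent in $c'_i\setminus\{b,e\}$ not used so far. There are at least $n$ such spare agents, which is enough. Assign the remaining roles arbitrarily within the respective classes. The result is a state $\sigma'\sim_b\sigma$ as required. ∎

### Proof of Lemma 15

States related by $\sim_b$ with $b\in Y$ have the same binding threads, so $Y$ has the same shadow at both. It therefore suffices to treat one step $x\sim_ay$ with $a\in Y^*$.

If $a\in S$, then $a\in Y$, and every thread $(X,X')$ containing $a$ has $a\in X$. So Lemma 14(a) applies with $b=a$.

If $a\in c_i$, pick $e\in Y\cap c'_i$. By assumption, $Y\setminus\{e\}$ is non-empty. For each $b\in Y\setminus\{e\}$ in turn, take a $b$-step by Lemma 14(b), staying over $x$ and keeping the role of $e$. Condition (S2) shows that this is allowed. After such a step, every thread containing $e$ contains $b$, and hence was already present before the step. So at the end, every thread containing $e$ contains all of $Y$, and is binding.

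Each binding thread $(X,X')$ has $a\in X$, since $a\in Y^*$. We may therefore take one more step over $x$, along any $b\in Y\setminus\{e\}$, that gives $e$ the role $a$. All threads containing $e$ are still binding. Now Lemma 14(a) gives an $e$-step to a state over $y$. ∎

### Proof of Lemma 16

Let $Y$ be the quorum. Put $T=Y\cap S$ and $I=\{i\mid Y\cap c'_i\ne\emptyset\}\subseteq I_\psi$. Every binding thread $(X,X')$ has $T\subseteq X$.

If $I=\emptyset$ or no thread is binding, then $Y^*=T\cup\bigcup_Ic_i$. The set $T\cup\bigcup_Ic'_i$ includes $Y$ and so is a quorum. The claim follows from (4).

Otherwise, exactly one thread is binding. For if the threads in two slots $j\ne j'$ were binding, then $Y\setminus S\subseteq U_j\cap U_{j'}$. If $\alpha=0$, this contradicts $I\ne\emptyset$. If $\alpha>0$, it gives

$$|Y|<s+\sum_{i\in I}(\alpha m'_i-s-B)\le\alpha\,|[\![\psi]\!]'|-B,$$

so $Y$ would not be a quorum.

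Let $(X,X')$ be the binding thread. Then $Y^*=T\cup\bigcup_I(X\cap c_i)$. The set $T\cup\bigcup_I(X'\cap c'_i)$ includes $Y$ and so is a quorum. If $\alpha>0$, then $I=I_\psi$, since an index $i_0\in I_\psi\setminus I$ would give

$$|Y|\le s+\sum_{i\in I}(\alpha m'_i+D)\le\alpha\,|[\![\psi]\!]'|+s+\kappa D-\alpha m'_{i_0}<\alpha\,|[\![\psi]\!]'|-B.$$

So Lemma 12(b) applies and proves the claim. ∎

### Proof of Lemma 17

We use induction on $\phi$. Atoms and Boolean connectives are immediate. A step of $b\in[\![\psi]\!]'$ in $\mathcal M'$ projects to a step of her role, which lies in $[\![\psi]\!]$. So $E_\psi\chi$ and $C_\psi\chi$ hold at $\sigma$ if they hold at $x$. Four cases remain.

*$E_\psi\chi$ fails at $x$.* Take $b$ and $y$ from (S1). A spare agent lies in no thread, and if $b\in S$, then $b\in X$ for every thread $(X,X')$ containing her. So Lemma 14(a) gives a $b$-step to a state over $y$, where $\chi$ fails.

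*$C_\psi\chi$ fails at $x$.* Put $Y=[\![\psi]\!]'$. Either $Y\subseteq S$, or $Y$ contains at least two spare agents and no thread is binding. In both cases $Y^*=[\![\psi]\!]$, and Lemma 15 gives a $Y$-path to a state where $\chi$ fails.

*$C^\rho_\psi\chi$ holds at $x$.* Then $\sigma$ has a thread $(X,X')$ in which $X$ is a witness for this formula. By Lemma 12(b) with $T=X\cap S$ and $I=I_\psi$, the set $X'\cap[\![\psi]\!]'$ is a $\rho$-quorum of $[\![\psi]\!]'$. Along every $X'$-path from $\sigma$, the thread persists, and the underlying world stays $\sim_X$-related to $x$. So this quorum commonly knows $\chi$ at $\sigma$.

*$C^\rho_\psi\chi$ fails at $x$.* Let $Y$ be any $\rho$-quorum of $[\![\psi]\!]'$. Suppose first that $Y\subseteq S$ or $|Y|\ge2$. By Lemma 16, there is $y\sim_{Y^*}x$ with $y\not\models\chi$. Lemma 15 gives a $Y$-path to a state over $y$.

Otherwise, $Y=\{e\}$ with $e\in c'_i$ for some $i$. Then $\alpha=0$, since for $\alpha>0$ every quorum has at least $\alpha m'_i-B>1$ members. So $\{r(e)\}$ is a $\rho$-quorum of $[\![\psi]\!]$, and there is $y\sim_{r(e)}x$ with $y\not\models\chi$. By (S2), Lemma 14(a) gives an $e$-step to a state over $y$.

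Thus no quorum commonly knows $\chi$ at $\sigma$. ∎

### Proof of Theorem 18

By Lemmas 14 and 17, $\mathcal M'$ is a model of $\phi_0$. To bound its population, write $m'_i=(m_i\bmod q)+qz_i$. The conditions $m'_i\ge L(s)$ and (4) then form a solvable system of integer linear inequalities in at most $\kappa$ unknowns, with entries of absolute value $O(L(s)+s+\kappa)$. By the small-solution bound, $|Ag'|\le(s+\kappa)^{O(\kappa^2)}$, which is at most triply exponential in $n$. The bound is computable, so Lemma 2, applied to all populations up to this size, decides satisfiability. ∎
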